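# Sharp Bounds on FLD Classification with a Compressed Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Durrant showed that the Fisher Linear Discriminant (FLD) can tell apart $m$ separated Gaussian classes in Hilbert space after an isotropic random projection to $\mathcal O(\log m)$ dimensions. They proposed to transfer this to kernel FLD by randomly compressing the Gram matrix. We show that the transfer fails when the compression is drawn independently of the data, and we determine what replaces it.

Take equally likely classes whose means are $\Delta$-separated and have average squared norm at most $\rho^2$, and whose shared covariance has trace at most $T$ and eigenvalues at most $T/\log^2 m$. For fixed $\Delta$, $T$ and $\rho^2>\Delta^2/2$, the worst-case dimension needed for vanishing error is
$$(1+o(1))\,\Delta^{-2}\sqrt{2T(T+\rho^2)\,m\log m}.$$
A Gaussian matrix followed by FLD with exact parameters attains this, and no data-independent matrix does better with any classifier. Use of the labels changes only the constant. Without the bound on the means the threshold is $(1+o(1))m$. When each class has a bounded number of training points, even compressions built from adaptive products with the Gram matrix need dimension polynomial in $m$.

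**Keywords:** Random Projections, Kernel Fisher Discriminant, Sketching, Lower Bounds

## 1 Introduction and problem setting

A kernel classifier trained on $N$ points works with an $N\times N$ Gram matrix $K$, which is expensive to factorise. A common remedy is to replace $K$ by $RK$, where the *sketch* $R$ is a random matrix with $k\ll N$ rows. The saving depends on how small $k$ can be made.

For Gaussian projections of the data space itself, very small $k$ is enough. Dimension $\mathcal O(\log m)$ suffices for a mixture of $m$ separated Gaussians [6] and for $m$-class FLD [8]. Kabán and Durrant [12] proved this in Hilbert space, with a constant governed by the trace of the class covariance, and Kabán [11] later included estimation errors. Section 3.1 of [12] applies the result to kernel FLD in a random subspace of the feature space, which it identifies with a random compression of $K$.

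That argument is sound for a uniformly random subspace of the span of the data. Such a subspace corresponds to $R=GK^{-1/2}$ with $G$ Gaussian, so it calls for the factorisation that compression is meant to avoid. The cheap choice $R=G$ is known to have a different geometry. Balcan, Blum and Vempala [2] orthogonalise kernel features in order to preserve a two-class margin. Kpotufe and Sriperumbudur [14] show that Gaussian sketching of $K$ preserves an inner product weighted by the data covariance. For kernel ridge regression, Yang, Pilanci and Wainwright [17] show that a sketch is large enough if it preserves the statistically relevant eigenspace. These works do not determine how the sketch must grow with the number of classes. In particular, preserving the span of the class means could take order $m$ rows, whereas [12] suggests $\log m$.

We show that, for data of bounded second moment in the Gaussian model below, the answer is of order $\sqrt{m\log m}$. We find the leading constant, and the lower bound covers every sketch chosen without looking at $K$. The theorem of [12] for isotropic projections is unaffected, but its extension to these sketches fails by an exponential margin.

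### 1.1 Problem setting

There are $m\ge2$ equally likely classes, and class $y$ has law $\mathcal N(\mu_y,\Sigma)$ in a feature space $\mathbb R^d$ or $\ell_2$. The training set has $n\ge1$ independent points from each class, listed in uniformly random order, so $N=nm$. We store the points as the rows of
$$X=YM+\Xi .$$
Here $Y$ is the $N\times m$ matrix of label indicators, $M$ has rows $\mu_y$, and $\Xi$ has i.i.d. $\mathcal N(0,\Sigma)$ rows independent of $Y$. The Gram matrix is $K=XX^T$.

Fix $\Delta,T>0$ and $\rho^2\in(\Delta^2/2,\infty]$. Let $\mathcal P_m(\rho)$ be the set of problems with
$$\min_{y\ne z}\|\mu_y-\mu_z\|\ge\Delta,\quad \mathrm{Tr}(\Sigma)\le T,\quad \lambda_{\max}(\Sigma)\le \frac{T}{\log^2m},\quad \frac1m\sum_y\|\mu_y\|^2\le\rho^2. \tag{1}$$
The third condition plays the role of the assumption in [12] that the effective rank $r(\Sigma)=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$ is at least of order $k$. The fourth bounds the expected diagonal entry of $K$ by $\rho^2+T$. The restriction on $\rho$ is natural, since separation forces $\frac1m\sum_y\|\mu_y\|^2\ge\frac{m-1}{2m}\Delta^2$. All limits are taken as $m\to\infty$, and $n$ may depend on $m$.

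**FLD with a compressed Gram matrix.** A query point $x$ has kernel vector $Xx$, and the classifier sees $RXx=Fx$, where $F=RX$. The compressed Mahalanobis length of a vector $v$ is
$$D_F(v)=\inf\{\|h\|: Fv=F\Sigma^{1/2}h\}\in[0,\infty]. \tag{2}$$
It equals $\|(F\Sigma F^T)^{-1/2}Fv\|$ when the inverse exists.

FLD with exact parameters predicts a class minimising $D_F(x-\mu_y)$, and we write $\mathrm{err}(F)$ for its error. This is the Bayes form of the simplified error studied in [12]. Since this rule is Bayes optimal, lower bounds on $\mathrm{err}(F)$ apply to every classifier that sees the query only through $Fx$.

**Sketches.** A sketch does not depend on the unknown $\mu_y$ or $\Sigma$. Throughout, $G$ denotes a matrix of i.i.d. standard normal entries. We consider three kinds of sketch.

- A *blind* sketch is independent of the training set. An example is the *Gaussian sketch* $R=G$.
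- A *label-aware* sketch may also depend on $Y$. An example is the *class-wise sketch* $R=GY^T$.
- A *$q$-round* sketch chooses its $k$ rows in $q$ batches. Each batch may depend on $Y$ and on $Kr$ for all rows $r$ of earlier batches. This includes power iteration and Lanczos methods.

The error depends on $R$ only through its row space, and cannot increase when that space grows. In lower bounds we may therefore take orthonormal rows $r_1,\dots,r_k$, with $r_2,\dots,r_k$ orthogonal to the all-ones vector $\mathbf 1$.

Two given positions share a label with probability $\frac{n-1}{N-1}$. Hence, for a unit vector $r$,
$$\|Y^Tr\|^2\le n,\qquad\text{and}\qquad \mathrm E\|Y^Tr\|^2=1-\tfrac{n-1}{N-1}\le1\quad\text{if $r\perp\mathbf 1$ is independent of $Y$.} \tag{3}$$

We also use a standard Wishart identity ([15], Theorem 3.2.12). If $W$ is $k\times g$ with $g\ge k$ i.i.d. $\mathcal N(0,\Gamma/g)$ columns, $\Gamma\succ0$, and $b$ is fixed, then
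$$b^T(WW^T)^{-1}b\ \sim\ g\,b^T\Gamma^{-1}b\,/\,\chi^2_{g-k+1}. \tag{4}$$

## 2 Some first results in special cases

We begin with an example in which the logarithmic rate fails. We then bound the distance between a single pair of classes, which explains why the failure is not seen with two classes or with a whitened sketch.

### 2.1 The logarithmic rate fails for a regular simplex

All our lower bounds use a form of the classical minimum-energy converse for the Gaussian channel (see [9]).

**Lemma 1.** *Fix $F$ and a point $\mu_*$, and call $\mathcal E_y=D_F(\mu_y-\mu_*)^2$ the energy of class $y$. For every $\theta\in(0,1)$,*
$$\mathrm{err}(F)\ge\frac{\#\{y:\mathcal E_y\le2\theta\log m\}}m-m^{-(1-\sqrt\theta)^2}.$$
*In particular,*
$$\mathrm{err}(F)\ge1-\frac{2\sum_y\mathcal E_y}{m\log m}-m^{-1/4}. \tag{5}$$

*Proof.* Let $P_y$ and $P_*$ be the Gaussian laws with covariance $F\Sigma F^T$ and means $F\mu_y$ and $F\mu_*$. Let $\Omega_y$ be the decision regions, and put $p=\theta^{-1/2}$. The $L^p(P_*)$ norm of $dP_y/dP_*$ is $e^{(p-1)\mathcal E_y/2}$. So if $\mathcal E_y\le2\theta\log m$, Hölder's inequality gives
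$$P_y(\Omega_y)\le m^{\sqrt\theta-\theta}P_*(\Omega_y)^{1-\sqrt\theta}.$$
The regions are disjoint, so concavity gives $\frac1m\sum_yP_*(\Omega_y)^{1-\sqrt\theta}\le m^{\sqrt\theta-1}$. This proves the first claim. For (5), take $\theta=1/4$ and use Markov's inequality. □

From now on put $a=\Delta/\sqrt2$.

**Theorem 1.** *In $\mathbb R^g\oplus\mathbb R^m$ let $\Sigma=\frac TgI_g\oplus0$ and $\mu_y=(0,ae_y)$.*

*a) If $g\ge2k+2$, every blind sketch with $k$ rows satisfies*
$$\mathrm E\,\mathrm{err}(RX)\ge1-\frac{\Delta^4}{T^2}\cdot\frac{gk}{m\log m}-m^{-1/4}.$$

*b) If $R$ has at most $c$ nonzero columns, however they were chosen, then $\mathrm{err}(RX)\ge1-(c+1)/m$.*

*Proof.* Let $A=RY$ have columns $A_y$ with average $\bar A$. Then $F=[\,W\ \ aA\,]$, where, given $R$ and $Y$, the columns of $W$ are i.i.d. $\mathcal N(0,\frac TgI_k)$. Thus $F\mu_y=a^2A_y$ and $F\Sigma F^T=\frac TgWW^T$.

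Centring the columns of $A$ amounts to projecting the rows of $R$ onto $\mathbf 1^\perp$. So (3) gives $\mathrm E\sum_y\|A_y-\bar A\|^2\le k$. Taking $\mu_*$ to be the average of the means and applying (4),
$$\mathrm E\sum_y\mathcal E_y\le\frac{a^4g^2k}{T^2(g-k-1)}\le\frac{\Delta^4gk}{2T^2}.$$
Now (5) gives a). In b), at least $m-c$ classes have $A_y=0$, and these have identical compressed laws. □

For instance, let $g=\lceil\sqrt m\rceil$ and let $k$ be a large multiple of $\log m$. Then $k\le r(\Sigma)$ for large $m$, and the error after an isotropic projection tends to zero by [12]. After any blind compression of $K$ it tends to one, whatever the sample size. Part b) shows that Nyström methods, which select training points, need almost $m$ of them.

### 2.2 Case of a single pair of classes

The next bound is the source of all our positive results. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

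**Theorem 2.** *Let $F=GZ$, where $G$ has $k$ rows and $Z$ is a fixed matrix with finitely many rows in the feature space. Let $u,v$ satisfy $\langle Z^Tu,v\rangle>0$. Let $V$ be a subspace of dimension at most $p$ containing $u$ and $Zv$, let $\Pi$ project onto $V^\perp$, and put $B=\Pi Z\Sigma^{1/2}$. Suppose $t>0$ and $\omega:=\sqrt k-\sqrt p-1-t>0$. Then, with probability at least $1-e^{-t^2/2}$,*
$$D_F(v)\ge\frac{\langle Z^Tu,v\rangle}{\|\Sigma^{1/2}Z^Tu\|+\eta\|u\|},\qquad \eta=\min\left\{\frac{\|B\|_*}{2\omega^2},\ \frac{\|B\|_{\rm HS}}{\omega}\right\}. \tag{6}$$

*Proof.* Call the claimed lower bound $D_0$. For $\|h\|<D_0$ put $w=Zv-Z\Sigma^{1/2}h$. We must show that $Gw\neq0$ for all these $w$. We have
$$\langle u,w\rangle\ge\langle Z^Tu,v\rangle-\|\Sigma^{1/2}Z^Tu\|\,\|h\|>\eta\|u\|\,\|h\|,$$
so in particular $w\ne0$.

Let $\sigma_j$ be the nonzero singular values of $B$, and $h_j$ the coordinates of $h$ along its right singular vectors. Since $u\in V$ and $\Pi w=-Bh$,
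$$\|w\|^2\ge\eta^2\|h\|^2+\|Bh\|^2\ge\sum_j(\sigma_j^2+\eta^2)h_j^2 .$$
Let $\gamma$ be a standard Gaussian vector, with coordinates $\gamma_j$ along the left singular vectors. By Cauchy–Schwarz,
$$\frac{\langle\gamma,w\rangle}{\|w\|}\le\|(I-\Pi)\gamma\|+\Big(\sum_j\frac{\sigma_j^2}{\sigma_j^2+\eta^2}\gamma_j^2\Big)^{1/2}.$$
Each ratio $\sigma_j^2/(\sigma_j^2+\eta^2)$ is at most $\sigma_j/(2\eta)$ and at most $\sigma_j^2/\eta^2$. By the choice of $\eta$, the ratios sum to at most $\omega^2$. So the set $\mathcal W$ of vectors $w/\|w\|$ has Gaussian width $\mathrm E\sup_{z\in\mathcal W}\langle\gamma,z\rangle\le\sqrt p+\omega$.

Gordon's theorem [10] states that, for a subset $\mathcal W$ of the unit sphere, $\mathrm E\inf_{z\in\mathcal W}\|Gz\|$ is at least $\mathrm E\chi_k$ minus the Gaussian width. Since $\mathrm E\chi_k\ge\sqrt k-1$, this expectation is at least $t$. The infimum is 1-Lipschitz in $G$, so it vanishes with probability at most $e^{-t^2/2}$. □

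The sum $\sum_j\sigma_j^2/(\sigma_j^2+\eta^2)$ is the effective dimension familiar from precise analyses of sketching, such as [7].

Consider a pair of classes, with $v=\mu_y-\mu_z$ and sample version $\hat v=\hat\mu_y-\hat\mu_z$. For the Gaussian sketch take
$$Z=X/\sqrt N,\quad u=\tfrac{\sqrt N}{n}Y(e_y-e_z),\qquad\text{so that}\quad Z^Tu=\hat v,\quad\|u\|^2=2m. \tag{7}$$
Let $V$ be spanned by $Zv$ and the columns of $Y$. Then $\|B\|_{\rm HS}^2\le\mathrm{Tr}(\hat\Sigma\Sigma)$, where $\hat\Sigma$ is the pooled sample covariance with divisor $N$. With $\omega=\sqrt k-\sqrt{m+1}-1-t$, Theorem 2 gives
$$D_F(v)\ge\frac{\langle\hat v,v\rangle}{\|\Sigma^{1/2}\hat v\|+\sqrt{2m\,\mathrm{Tr}(\hat\Sigma\Sigma)}\,/\,\omega}. \tag{8}$$

For $m=2$, large $n$ and $k$ above an absolute constant, this bounds $D_F(v)^2$ below by a constant multiple of $\|v\|^4/(v^T\Sigma v+\mathrm{Tr}(\Sigma^2)/k)$. If $\|v\|^2\ge\lambda_{\max}(\Sigma)$ and $k\le r(\Sigma)$, that is at least of order $k\|v\|^2/\mathrm{Tr}(\Sigma)$, the rate in [12]. Our lower bounds are therefore consistent with the two-class experiments reported there.

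### 2.3 Whitened sketch

For problems in $\mathcal P_m(\infty)$, with probability $1-o(1)$ all pairs of classes satisfy
$$\langle\hat v,v\rangle\ge(1-o(1))\|v\|^2,\qquad\|\hat v\|=\mathcal O(\|v\|),\qquad\frac{\|\Sigma^{1/2}\hat v\|}{\langle\hat v,v\rangle}=\mathcal O\Big(\frac1{\log m}\Big), \tag{9}$$
uniformly over problems and over $n$. To see this, note that $\hat v-v\sim\mathcal N(0,2\Sigma/n)$, and put $\tau=\sqrt{12\lambda_{\max}(\Sigma)\log m}=o(1)$. By Gaussian concentration, each of the inequalities $\langle\hat v-v,v\rangle\ge-\tau\|v\|$ and $\|\hat v-v\|\le\sqrt{2T}+\tau$ fails with probability at most $m^{-3}$. A union bound and (1) give (9).

Now let $R=GK^{-1/2}$, using the pseudo-inverse if necessary. With $Z=K^{-1/2}X$, the operator $Z^TZ$ projects onto the span of the data. Hence $u=Z\hat v$ satisfies $Z^Tu=\hat v$ and $\|u\|=\|\hat v\|$, and also $\|B\|_{\rm HS}^2\le T$.

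Apply Theorem 2 with $p=2$ and $t=\sqrt{6\log m}$. If $k$ is a sufficiently large multiple of $\log m$, all pairwise distances are at least $3\sqrt{\log m}$ with probability $1-o(1)$. The error is then at most $m\Phi(-\frac32\sqrt{\log m})\to0$, where $\Phi$ is the standard normal distribution function. This recovers the conclusion of [12]: the span of the data does contain a good subspace of dimension $\mathcal O(\log m)$.

## 3 Main result: The threshold for Gram matrix compression

Put $\nu=1$ for blind sketches and $\nu=n$ for label-aware sketches. Let $S=\rho^2+T/\nu$, and define
$$k_*=\frac{\sqrt{2\,T\,S\,m\log m}}{\Delta^2}\quad\text{if }\rho<\infty,\qquad\qquad k_*=m\quad\text{if }\rho=\infty.$$

**Theorem 3.** *Fix $\Delta,T>0$ and $\rho^2\in(\Delta^2/2,\infty]$, and let $n=n(m)\ge1$ be arbitrary. Consider either blind or label-aware sketches with $k$ rows, where $k/k_*\to\alpha\in[0,\infty)$.*

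*a) If $\alpha>1$, there is such a sketch with $\sup_{\mathcal P_m(\rho)}\mathrm E\,\mathrm{err}(RX)\to0$. One may take the class-wise sketch in the label-aware case with $\rho<\infty$, and the Gaussian sketch in all other cases.*

*b) If $\alpha<1$, every sequence of such sketches satisfies*
$$\liminf_{m\to\infty}\ \sup_{\mathcal P_m(\rho)}\mathrm E\,\mathrm{err}(RX)\ \ge\ \begin{cases}(1-\alpha)^2&\text{if }\rho<\infty,\\ (1-\sqrt\alpha)^2&\text{if }\rho=\infty.\end{cases}$$

One might hope to imitate the whitened sketch with a few adaptive products with $K$. The next theorem rules this out when the classes have few training points.

**Theorem 4.** *Fix $\Delta,T,\rho$ as above. Let $n,k,q$ depend on $m$, with $1\le q\le k$, $k\ge\log^2m$ and*
$$nk^2q^3=o(m\log m),\qquad kq^5=o(m).$$
*Then there is a sequence of problems in $\mathcal P_m(\rho)$ on which every $q$-round sketch with $k$ rows has $\mathrm E\,\mathrm{err}(RX)\to1$.*

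Sections 3.2 and 3.3 contain the proofs. We first collect the consequences for the size of the sketch.

### 3.1 Dimension of the compressed space

**Corollary 1.** *For fixed $\Delta,T,\rho$, the number of rows needed for the expected error to vanish uniformly over $\mathcal P_m(\rho)$ is as follows.*

| Sketch | Conditions | Rows |
|---|---|---|
| Whitened, as in [12] | none | $\mathcal O(\log m)$ |
| Blind | $\rho<\infty$ | $(1+o(1))\Delta^{-2}\sqrt{2T(\rho^2+T)m\log m}$ |
| Label-aware | $\rho<\infty$ | $(1+o(1))\Delta^{-2}\sqrt{2T(\rho^2+T/n)m\log m}$ |
| Blind or label-aware | $\rho=\infty$ | $(1+o(1))m$ |
| Bounded number of rounds | $\rho<\infty$, $n$ bounded | $\Theta(\sqrt{m\log m})$ |
| Any number of rounds | $n$ bounded | $\Omega(m^{1/6})$ |
| Selection of training points | none | at least $(1-o(1))m$ |

*Proof.* The first line is Section 2.3, and the next three are Theorem 3. The fifth follows from Theorems 3a) and 4, and the sixth from Theorem 4 with $q=k$. In both cases a sketch with fewer than $\log^2m$ rows is first padded with extra rows. The last line is Theorem 1b) with $g\ge\log^2m$. □

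The bounds in [12] place no restriction on the size of the means. With no such restriction, the fourth line shows that $\log m$ must be replaced by $m$ itself.

### 3.2 Proof of Theorem 3

A union bound over pairs of classes needs squared distances above $8\log m$. The sharp constant requires us to manage with $4\log m$. The following lemma does this by extending the classical exponent for orthogonal signals [9] to any separated set.

**Lemma 2.** *If $D_F(\mu_y-\mu_z)\ge D$ for all $y\ne z$, then for every $s\in(0,1]$,*
$$\mathrm{err}(F)\le\frac{m^s}{2^s-1}\exp\Big(-\frac{sD^2}{4(1+s)}\Big).$$

*Proof.* Classes at infinite distance have disjoint supports, and the bound increases with $m$. So it suffices to treat one group of classes at finite mutual distances. After translating and whitening, these have laws $\mathcal N(p_y,I)$ with $\|p_y-p_z\|\ge D$.

Let $b_t$ be a standard Brownian motion, and let $L_y(t)=\exp(\langle p_y,b_t\rangle-t\|p_y\|^2/2)$. These are martingales of mean one, and
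$$m\cdot\mathrm{err}(F)=\mathrm E\Big[\sum_yL_y(1)-\max_yL_y(1)\Big].$$
Define $\Psi=\big(\sum_yL_y^{1/(1+s)}\big)^{1+s}$ and $w_y=(L_y/\Psi)^{1/(1+s)}$, so that $\sum_yw_y=1$. Differentiation gives
$$L_yL_z\,\partial_y\partial_z\Psi=\tfrac s{1+s}\Psi\,(w_yw_z-\mathbf 1_{\{y=z\}}w_y).$$
By Itô's formula, the drift of $\Psi$ is
$$-\frac{s\,\Psi}{4(1+s)}\sum_{y,z}w_yw_z\|p_y-p_z\|^2\le-\frac{sD^2}{4(1+s)}\Psi\Big(1-\sum_yw_y^2\Big)\le-\frac{sD^2}{4(1+s)}\Big(\Psi-\sum_yL_y\Big).$$
The last step uses $w_y^2\le w_y^{1+s}$. The stochastic integral has mean zero, because $\Psi\le m^s\sum_yL_y$ is square integrable. Since $\Psi(0)=m^{1+s}$, Grönwall's inequality yields
$$\mathrm E\Psi(1)-m\le m^{1+s}e^{-sD^2/(4(1+s))}.$$
Finally, every $w_y$ except the largest is at most $1/2$, so
$$\Psi-\sum_yL_y=\sum_yL_y(w_y^{-s}-1)\ge(2^s-1)\Big(\sum_yL_y-\max_yL_y\Big).$$
Taking expectations at $t=1$ finishes the proof. □

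**Proof of part a).** Condition on a training set satisfying (9). Apply Theorem 2 with $t=\sqrt{6\log m}$, so that its conclusion holds for all pairs with probability at least $1-1/m$.

Suppose first that $\rho<\infty$. For the Gaussian sketch use (7). For the class-wise sketch let $Z$ have rows $\hat\mu_y/\sqrt m$, and let $u=\sqrt m(e_y-e_z)$. In both cases $F$ is a multiple of $GZ$, and
$$Z^Tu=\hat v,\qquad\|u\|^2=2m,\qquad\mathrm E\|Z\|_{\rm HS}^2\le S.$$
As a function of the underlying standard Gaussians, $\|Z\|_{\rm HS}$ is Lipschitz with constant at most $\sqrt{\lambda_{\max}(\Sigma)/m}$. Hence with probability $1-o(1)$,
$$\|B\|_*\le\|Z\|_{\rm HS}\|\Sigma^{1/2}\|_{\rm HS}\le(1+o(1))\sqrt{ST}.$$
Take $p=2$, so that $\omega^2=(1-o(1))k$. By (6) and (9), every pair satisfies
$$\frac1{D_F(v)}\le\mathcal O\Big(\frac1{\log m}\Big)+(1+o(1))\frac{\sqrt{2mST}}{2k\Delta^2}=\frac{1+o(1)}{2\alpha\sqrt{\log m}}.$$
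Lemma 2, with any $s\in(0,1]$ such that $1+s<\alpha^2$, shows that the error tends to zero.

If $\rho=\infty$, use (8), where now $\omega=(\sqrt\alpha-1-o(1))\sqrt m$. We have $\mathrm E\,\mathrm{Tr}(\hat\Sigma\Sigma)\le\mathrm{Tr}(\Sigma^2)\le T^2/\log^2m$. So $\mathrm{Tr}(\hat\Sigma\Sigma)\le T^2(\log m)^{-3/2}$ with probability $1-o(1)$. Then $1/D_F(v)=\mathcal O((\log m)^{-3/4})$ for all pairs, and Lemma 2 applies again. □

**Proof of part b).** We hide a simplex among decoy classes whose means lie in the noisy directions. A sketch that cannot tell the two kinds of class apart picks up these directions from the decoys.

It suffices to treat $\alpha>0$, since the case $\alpha=0$ follows by adding rows. For large $m$ we have $k\le m\le N$, so we may use $k$ orthonormal rows as in Section 1.1.

*Step 1 [Construction].* Fix $\delta\in(0,1)$. Put $\beta=\rho^2$ if $\rho<\infty$, and $\beta=m^2$ otherwise. Work in $\mathbb R^g\oplus\mathbb R^m$ with $g=2k$ and $\Sigma=\frac TgI_g\oplus0$. Independently of everything else, declare each class *hard* with probability $\delta$, and a *decoy* otherwise. Set
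$$\mu_y=(0,ae_y)\ \text{ for hard }y,\qquad\mu_y=(b_y,0)\ \text{ for decoys},$$
where the $b_y$ are i.i.d. $\mathcal N(0,\frac\beta gI_g)$.

Since $g/\log^2m\to\infty$, with probability $1-o(1)$ we have $\|b_y\|^2=(1+o(1))\beta$ and $\|b_y-b_z\|^2=(2+o(1))\beta$ for all $y\neq z$. As $\beta>a^2$, the means are then $\Delta$-separated. For finite $\rho$ their average squared norm tends in probability to $\delta a^2+(1-\delta)\rho^2<\rho^2$. The random problem therefore belongs to $\mathcal P_m(\rho)$ with probability $1-o(1)$, and it is enough to bound its expected error.

*Step 2 [Energies].* Let $A_y$ be the columns of $RY$, and put
$$C=\sum_{y\text{ decoy}}A_yA_y^T,\qquad\Gamma=TI_k+\beta C.$$
Condition on $R$, $Y$ and the set of hard classes. The first $g$ columns of $F$ form a matrix $W$ with i.i.d. $\mathcal N(0,\Gamma/g)$ columns, and $F\Sigma F^T=\frac TgWW^T$. For hard $y$ we have $F\mu_y=a^2A_y$.

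For every class define $\ell_y=A_y^T\Gamma_{-y}^{-1}A_y$, where $\Gamma_{-y}$ is $\Gamma$ with the term of class $y$ omitted if present. Taking $\mu_*=0$ and using (4), the energy of a hard class satisfies
$$\mathcal E_y\ \sim\ \frac{a^4g^2}T\cdot\frac{\ell_y}{\chi^2_{k+1}}=\frac{\Delta^4k^2}T\cdot\frac{\ell_y}{\chi^2_{k+1}}. \tag{10}$$

*Step 3 [Leave one out].* We bound the $\ell_y$ by an exchange argument like the one used for leverage scores in [5]. Let $\psi(\ell)=\ell/(1+\beta\ell)$. For a decoy, the Sherman–Morrison formula gives $A_y^T\Gamma^{-1}A_y=\psi(\ell_y)$. Also, $\ell_y$ is independent of whether $y$ is a decoy. Therefore
$$(1-\delta)\sum_y\mathrm E\psi(\ell_y)=\mathrm E\,\mathrm{Tr}(C\Gamma^{-1})=\mathrm E\,\mathrm{Tr}\,\phi(C),\qquad\phi(x)=\frac x{T+\beta x}.$$
The function $\phi$ is increasing and concave, so Jensen's inequality gives $\mathrm E\,\mathrm{Tr}\,\phi(C)\le\sum_i\phi(\mathrm EC_{ii})$. By (3), for $i\ge2$,
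$$\mathrm EC_{ii}\le\mathrm E\|Y^Tr_i\|^2\le\nu.$$
For $i=1$ we use $\phi\le1/\beta$. Thus
$$\frac1m\sum_y\mathrm E\psi(\ell_y)\le\frac1{(1-\delta)m}\Big(\frac k{\beta+T/\nu}+\frac1\beta\Big). \tag{11}$$

*Step 4 [Counting].* Fix $\theta\in(0,1)$, and put
$$\ell_*=\frac{2\theta^2T\log m}{\Delta^4k},\qquad f=\frac1m\sum_y\Pr[\ell_y>\ell_*].$$
Since $\chi^2_{k+1}\ge\theta k$ with probability $1-o(1)$, (10) shows that a hard class with $\ell_y\le\ell_*$ has $\mathcal E_y\le2\theta\log m$ with probability $1-o(1)$. Being hard is independent of $\ell_y$, so Lemma 1 gives
$$\mathrm E\,\mathrm{err}(F)\ge\delta(1-f)-o(1).$$
By Markov's inequality, $f$ is at most the right side of (11) divided by $\psi(\ell_*)$.

If $\rho<\infty$, then $\beta\ell_*\to0$ and $\psi(\ell_*)=(1-o(1))\ell_*$. Hence
$$f\le\frac{\alpha^2}{\theta^2(1-\delta)}+o(1).$$
Taking $\delta=1-\alpha$ and letting $\theta\uparrow1$ gives the bound $(1-\alpha)^2$.

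If $\rho=\infty$, then $\beta\ell_*\to\infty$ and $\psi(\ell_*)=(1-o(1))/\beta$. Hence $f\le\alpha/(1-\delta)+o(1)$. Taking $\delta=1-\sqrt\alpha$ gives the bound $(1-\sqrt\alpha)^2$. □

### 3.3 Proof of Theorem 4

We return to the simplex, and give the noise a spectrum that polynomials of low degree cannot filter out. The reduction of adaptive products to block Krylov spaces is due to Chewi et al. [4], and Chebyshev spectra are used with it in [1]. We include a proof of the form that we need.

*Step 1 [Construction].* Let $J=7q$ and $\lambda=T/(96kJ)$. For $j=1,\dots,J$, let $\Sigma_0$ have the eigenvalue
$$\lambda_j=\lambda\sin^2\frac{\pi j}{2J}\qquad\text{with multiplicity}\qquad d_j=16k\lceil J^3/j^4\rceil.$$
From $j/J\le\sin\frac{\pi j}{2J}\le\min\{1,\frac{\pi j}{2J}\}$ we get
$$\mathrm{Tr}(\Sigma_0)\le16k\lambda J\Big(1+\frac{\pi^4}{24}\Big)\le T,\qquad d_j\lambda_j^2\ge\frac{T^2}{576\,kJ^3}. \tag{12}$$
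The dimension of $\Sigma_0$ is $g=\sum_jd_j\le48kJ^3=o(m)$. Take $\Sigma=\Sigma_0\oplus0$ and $\mu_y=(0,ae_y)$. This problem lies in $\mathcal P_m(\rho)$, because $k\ge\log^2m$.

Write $X=[\,\Xi_0\ \ aY\,]$ and $H=\Xi_0\Xi_0^T/N$. Since $K=NH+a^2YY^T$ and $Y$ is known, products with $K$ and with $H$ carry the same information. For orthonormal $R$ we have $F\mu_y=a^2RYe_y$ and $F\Sigma F^T=R\Theta R^T$, where $\Theta=\Xi_0\Sigma_0\Xi_0^T$. So, with $\mu_*=0$, (3) gives
$$\sum_y\mathcal E_y\le\frac{a^4nk}{\lambda_{\min}(R\Theta R^T)}. \tag{13}$$

We use two published estimates. First, the singular values of a $d\times k$ standard Gaussian matrix with $d\ge k$ lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ ([16], Corollary 5.35). Second, the sample covariance $\hat\Sigma_0=\Xi_0^T\Xi_0/N$ satisfies [13]
$$\mathrm E\|\hat\Sigma_0-\Sigma_0\|=\mathcal O\big(\|\Sigma_0\|\sqrt{r(\Sigma_0)/N}\big)\qquad\text{when }r(\Sigma_0)\le N.$$

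As $g=o(N)$, the first estimate gives $\hat\Sigma_0\preceq2\Sigma_0$ with probability $1-o(1)$. On that event
$$\Theta\succeq\tfrac N2H^2. \tag{14}$$
As $r(\Sigma_0)=\mathcal O(kq)$ and $kq^5=o(N)$, the second gives $\|\hat\Sigma_0-\Sigma_0\|\le\epsilon\lambda/q^2$ with probability $1-o(1)$, for some $\epsilon=o(1)$.

Let $\Lambda_1\le\dots\le\Lambda_N$ be the eigenvalues of $H$, and put $\lambda_0=0$ and $d_0=N-g$. By Weyl's inequality, the indices split into consecutive blocks $I_0,\dots,I_J$ of sizes $d_0,\dots,d_J$ with
$$|\Lambda_i-\lambda_j|\le\epsilon\lambda/q^2\qquad\text{for }i\in I_j. \tag{15}$$

*Step 2 [Krylov space].* The law of $H$ is orthogonally invariant. We may therefore write $H=O^T\Lambda O$, where $\Lambda=\mathrm{diag}(\Lambda_i)$ and $O$ is an independent Haar orthogonal matrix. We claim that there are i.i.d. standard Gaussian vectors $\gamma_1,\dots,\gamma_k$, independent of $\Lambda$, such that $O$ maps the row space of $R$ into $\mathcal K_q$, where
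$$\mathcal K_t=\mathrm{span}\{\Lambda^s\gamma_i:0\le s<t,\ 1\le i\le k\}.$$

To prove this, fix $\Lambda$, $Y$ and the randomness of the sketch, and expose $O$ gradually. Suppose $O$ has been exposed on a subspace $U$. By invariance of Haar measure, it is conditionally a uniform isometry from $U^\perp$ to $(OU)^\perp$. So the component of a new row $r$ in $U^\perp$ is sent in a uniform direction of $(OU)^\perp$. We generate this direction by projecting a fresh $\gamma_i$ onto $(OU)^\perp$. Then $Or\in OU+\mathrm{span}(\gamma_i)$.

In each round, first expose $Or$ for all rows of the batch. Then expose the answers $O^T(\Lambda Or)$, which adds the vectors $\Lambda Or$ to $OU$. If $OU\subseteq\mathcal K_t$ at the start of round $t$, then the rows of that round are mapped into $\mathcal K_t$, and afterwards $OU\subseteq\mathcal K_{t+1}$. The claim follows by induction.

Let $G$ be the $N\times k$ matrix with columns $\gamma_1,\dots,\gamma_k$, and denote its rows by $G_i$. For each $r$ in the row space there is thus a polynomial $p:\mathbb R\to\mathbb R^k$ of degree less than $q$ with
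$$(Or)_i=\langle G_i,p(\Lambda_i)\rangle.$$

*Step 3 [Polynomial inequalities].* For large $m$, every block has $d_j\ge16k$. With probability at least $1-2(J+1)e^{-k/2}=1-o(1)$, each submatrix $G_{I_j}$ therefore has all its singular values in $[\frac12\sqrt{d_j},\frac32\sqrt{d_j}]$. The rest of the argument is deterministic and holds for all $r$ in the row space at once.

Let $L=\max_{[0,\lambda]}\|p\|$. The Markov inequality for polynomials [3], applied to every scalar projection of $p$, gives $\|p^{(s)}\|\le(2q^2/\lambda)^sL$ on $[0,\lambda]$. By Taylor expansion at $\lambda_j$,
$$(Or)_{I_j}=\sum_{s\ge0}\frac1{s!}\,\mathrm{diag}(\Lambda_i-\lambda_j)_{i\in I_j}^{\,s}\;G_{I_j}\,p^{(s)}(\lambda_j).$$
Together with (15), this gives
$$\|(Or)_{I_j}-G_{I_j}p(\lambda_j)\|\le\tfrac32\sqrt{d_j}\,L\,(e^{2\epsilon}-1). \tag{16}$$
Summing over the blocks, $\|r\|^2\le3NL^2$ for large $m$.

The function $\vartheta\mapsto p(\lambda\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree less than $q$. By Bernstein's inequality [3], its derivative has norm at most $qL$. Every $\vartheta\in[0,\pi]$ is within $\pi/J$ of some $\pi j/J$ with $1\le j\le J$. Hence some $j\ge1$ satisfies
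$$\|p(\lambda_j)\|\ge(1-\pi/7)L\ge L/2.$$
For this $j$ and large $m$, (16) gives $\|(Or)_{I_j}\|\ge\sqrt{d_j}L/5$. Since $\lambda_j\ge\lambda/(49q^2)$, (15) gives $\Lambda_i\ge\lambda_j/2$ on $I_j$. Consequently
$$\|Hr\|^2\ge\frac{d_j\lambda_j^2L^2}{100}\ge\frac{d_j\lambda_j^2}{300N}\|r\|^2 .$$

By (12) and (14), with probability $1-o(1)$ we have $\lambda_{\min}(R\Theta R^T)\ge cT^2/(kq^3)$ for an absolute constant $c>0$. Then (13) gives $\sum_y\mathcal E_y=\mathcal O(nk^2q^3)=o(m\log m)$, and (5) completes the proof. □

## 4 Conclusions

The logarithmic dimension of compressive FLD does not extend to compressions of the Gram matrix chosen without looking at it. For the Gaussian problems in (1), the threshold is of order $\sqrt{m\log m}$ when the means have bounded second moment, and is asymptotic to $m$ when they are unrestricted. In both cases the Gaussian sketch is optimal among blind sketches, including the leading constant.

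Two questions remain. Our lower bounds hold for every classifier, but the matching upper bounds use exact parameters, and we have not determined how many points plug-in FLD needs to reach the same threshold. For adaptive sketches we do not claim that the exponent $1/6$ is sharp, and Theorem 4 leaves open how much adaptivity helps when every class has many training points.
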